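\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[table]{xcolor}
\usepackage{tikz}
\usepackage{a4wide}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\TT}{\textsc{Turning Tiles}}
\newcommand{\VPG}{\textsc{Vertex-Partizan Geography}}
\colorlet{tb}{blue!45}
\colorlet{tr}{red!22}
\newcommand{\Bt}[1]{\cellcolor{tb}\makebox[1.5em]{$B_{#1}$}}
\newcommand{\Rt}[1]{\cellcolor{tr}\makebox[1.5em]{$R_{#1}$}}
\newcommand{\Kt}{\cellcolor{black!75}}

\title{\textsc{Turning Tiles} is PSPACE-complete and universal\\ without black tiles}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\TT{} is a partizan game that is known to be both universal and PSPACE-complete. The hardness proof uses three features of the board: black tiles, adjacent blue tiles, and adjacent red tiles. This paper determines which of them are needed in the game with one token on a rectangular board. If any one is forbidden, the game remains PSPACE-complete. If any two are forbidden, the winner can be found in polynomial time. Removing the black tiles even preserves game values: every position can be converted in polynomial time into a one-token position of the same value in which all tiles, except the one under the token, are face up. Hence every short game value occurs before the first move has been played.
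\end{abstract}

\section{Introduction}

In a combinatorial game, two players move in turn, nothing is hidden, and chance plays no role. Under normal play, where a player without a move loses, each position has a game value, which determines its behavior in sums with other positions. All games in this paper are short, that is, their game trees are finite.

A ruleset is \emph{universal} if every game value is the value of one of its positions. Carvalho and Santos~\cite{CS} proved that \textsc{Generalized Konane} is universal, and Suetsugu~\cite{Sue} found a second example, \TT. Yoshiwatari, Kiya, Suetsugu, Hanaka, and Ono~\cite{YKSHO} asked how universality is related to computational complexity, and proved that \TT{} with one token is PSPACE-complete.

In their reduction, black tiles form the walls of corridors, and rows of adjacent blue tiles and of adjacent red tiles form the junctions. How much of this is necessary? The black tiles are of particular interest. A black tile is one that has been turned over, so a game that starts from a freshly laid board has no walls. We consider the following restrictions on a position with one token.
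\begin{itemize}
\item[(F)] Every tile is face up, except the one under the token.
\item[(B)] No two blue tiles are adjacent.
\item[(R)] No two red tiles are adjacent.
\end{itemize}
This paper settles both complexity and universality for every combination of these restrictions; see Table~\ref{tab}.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Restrictions & Deciding the winner & Universal\\
\hline
none & PSPACE-complete \cite{YKSHO} & yes \cite{Sue}\\
(F) only & PSPACE-complete (Corollary~\ref{cor:face}) & yes (Corollary~\ref{cor:face})\\
(B) only, or (R) only & PSPACE-complete (Theorem~\ref{thm:domino}) & no (Corollary~\ref{cor:all})\\
two or more & in P (Section~\ref{sec:easy}) & no (Corollary~\ref{cor:all})\\
\hline
\end{tabular}
\caption{\TT{} with one token on a rectangular board}
\label{tab}
\end{table}

Both entries for (F) come from one construction. Given any game of polynomially bounded length whose moves are described by Boolean circuits, it produces in polynomial time a position that satisfies (F) and has the same value. The hardness under (R) holds even if the blue tiles form only single tiles and dominoes. In contrast, on a board colored like a checkerboard, with any black tiles and any number of tokens, the value is a difference of two matching numbers.

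We use several earlier ideas. Forcing a reply by threatening a long series of free moves comes from the universality proofs in~\cite{CS,Sue}. The recording of truth values in a geography game, and the crossover for two arcs of which at most one is used, come from Schaefer~\cite{Sch} and Lichtenstein and Sipser~\cite{LS}. Burke, Ferland, and Teng~\cite{BFT2} gave polynomial-time value-preserving reductions from impartial games to \textsc{Generalized Geography}; our construction is a partizan counterpart. Simulating arcs by one-way gadgets is a common technique for undirected geography games, as in~\cite{BFT1,TY}. Our checkerboard formula extends the bipartite case of the one-token matching criterion of Fraenkel, Scheinerman, and Ullman~\cite{FSU} (see also~\cite{Bos}) to many tokens.

\medskip

The rules of \TT{} are as follows. Each cell of a rectangular board holds a tile, which is either face up, showing blue or red, or face down, showing black. Tokens stand on distinct black tiles. A move of the blue player slides one token horizontally or vertically over one or more consecutive blue tiles and leaves it on the last of them. All these tiles, including the last, become black. The red player does the same with red tiles. A player who has no move loses. Two tiles are \emph{adjacent} if they share a side. As a decision problem, \TT{} asks for the winner, given a position and the player who moves first.

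\section{Preliminaries}

We refer to~\cite{Sie} for combinatorial game theory. Recall that $-H$ is $H$ with the roles of the players exchanged, and that $G$ and $H$ have the same value if and only if the second player wins $G-H$, whoever starts. We identify the players with their colors $B$ and $R$, and write $\bar c$ for the color opposite to $c$.

A position of \VPG~\cite{Bos} is a directed graph whose vertices are colored blue or red, with a token on a start vertex. We always assume that the start vertex has indegree $0$. Player $c$ moves the token along an arc to an unvisited vertex of color $c$. If every arc joins different colors, alternating play is the same as in \textsc{Generalized Geography} on a bipartite graph.

\begin{lemma}[\cite{LS}, in the form used in \cite{YKSHO}]\label{lem:gg}
\VPG{} is PSPACE-complete even if the graph is planar and has maximum degree $3$, every arc joins different colors, the start vertex is red, and the blue player moves first.
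\end{lemma}

\begin{lemma}[\cite{Val,TaTo}]\label{lem:draw}
Given a planar graph of maximum degree at most $4$, one can compute in polynomial time a drawing without crossings in a grid of polynomial size, in which vertices are grid points and edges follow grid lines.
\end{lemma}

In such a drawing, the edges at a vertex of degree $3$ form a letter T. We call the edge that is perpendicular to the other two the \emph{stem}.

A \emph{formula game} is given by a string $x_0\in\{0,1\}^m$, an integer $h\ge1$ in unary, and two CNF formulas $\varphi_B(x,y)$ and $\varphi_R(x,y)$, where $x,y\in\{0,1\}^m$. The game starts at $(x_0,0)$. Player $c$ can move from $(x,i)$ to $(y,i+1)$ if $i<h$ and $\varphi_c(x,y)$ is true.

Boolean circuits in place of the two formulas give nothing more. Indeed, append one bit to the strings for each gate. A CNF formula can state that the new bits of $y$ are the gate values on the old bits of $x$ and $y$, and that the circuit of player $c$ accepts. It ignores the new bits of $x$, so the game tree does not change. Consequently, every short game is equal to a formula game. Moreover, a position of \TT{} with any number of tokens can be converted into a formula game of the same value in polynomial time, with $h$ equal to the number of tiles.

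\section{PSPACE-completeness and universality without black tiles}

\begin{theorem}\label{thm:face}
Given a formula game $G$, one can construct in polynomial time a position of \TT{} with one token that satisfies \textup{(F)} and has the same value as $G$.
\end{theorem}

The reduction passes through \VPG. A grid drawing of a position of that game is \emph{proper} if
\begin{enumerate}
\item[(i)] the arcs are horizontal or vertical segments that meet only at common ends, and
\item[(ii)] every arc $(v,w)$ with ends of the same color is the only arc entering $w$, and is perpendicular to every arc entering $v$.
\end{enumerate}
Lemma~\ref{lem:paint} turns a proper drawing into a board without walls: the token can leave the intended route, but the player who allows this is punished. Lemma~\ref{lem:geo} provides a properly drawn position with the value of $G$. Together they prove the theorem.

\begin{lemma}\label{lem:paint}
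Given a properly drawn position $D$ of \VPG, one can construct a position $T$ of \TT{} that satisfies \textup{(F)} and has the same value, in time polynomial in the size of the grid.
\end{lemma}

\begin{proof}
Let $n$ be the number of vertices of $D$, and let $K=2n+10$. Magnify the drawing by the factor $K$, identify grid points with tiles, and take a rectangular board with a margin of $K$ tiles around the drawing. We color it as in Figure~\ref{fig:vertex}.

\paragraph{Gadget for a vertex}
A vertex $v$ becomes the $7\times7$ square around it. Its \emph{center} has the color of $v$, except that the center of the start vertex is black and carries the token. The other tiles of the middle row and column form four \emph{arms} of length three. An arm that lies on an arc has the color of the head of that arc. Any other arm is \emph{unused} and is blue. The $3\times3$ \emph{corners} are red in the northeast and southwest, and blue in the northwest and southeast. Thus every arm lies between a blue corner and a red corner.

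\paragraph{Gadget for an arc}
All tiles strictly between the ends of an arc get the color $c$ of its head. Between the two vertex gadgets, a strip of width three on each side of the arc gets color $\bar c$.

All remaining tiles are red, so (F) holds. A \emph{line tile} is a tile on an arm or an arc that is not a center. Consider an arm of color $c$, and choose coordinates in which its center is $(0,0)$ and it contains $(1,0)$. Let $L\ge K$ be the length of its arc, or let $L=K$ if it is unused. In both cases,
\begin{equation}\label{eq:bank}
\text{every tile $(x,y)$ with $4\le x\le L-4$ and $1\le |y|\le3$ has color $\bar c$.}
\end{equation}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[scale=.4,>=stealth]
\fill[tr] (-7,-5) rectangle (9,9);
\fill[tb] (-7,1) rectangle (0,4);
\fill[tb] (-7,-3) rectangle (-3,0);
\fill[tb] (1,-3) rectangle (4,0);
\fill[tb] (0,-3) rectangle (1,9);
\fill[tb] (0,0) rectangle (9,1);
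\draw[white] (-7,-5) grid (9,9);
\draw[thick] (-3,-3) rectangle (4,4);
\node at (.5,.5) {$v$};
\draw[very thick,->] (5.5,.5)--(5.5,2.5)--(8.7,2.5);
\draw[very thick,->] (1.5,.5)--(1.5,5.5)--(2.5,5.5)--(2.5,8.7);
\draw[very thick,dashed,->] (1.5,5.5)--(-1.5,5.5)--(-1.5,8.7);
\end{tikzpicture}
\caption{A blue vertex $v$ (blue tiles are darker). Its north, east, and west arms lie on arcs, and its south arm is unused. The arrows show the play after the blue player stops at $(5,0)$ or $(1,0)$.}
\label{fig:vertex}
\end{figure}

\paragraph{Regular moves}
Call a move \emph{regular} if it goes from a center to a center. We show by induction that, as long as all moves are regular, the regular moves are exactly the moves of $D$.

If $(v,w)$ is a legal move in $D$, then its line tiles and the center of $w$ are still face up, so the move is available in $T$. Conversely, let player $c$ make a regular move from $v$, and let $w$ be the first center reached. Then $w$ is unvisited and has color $c$, and an arc whose head has color $c$ joins $v$ and $w$. If this arc were $(w,v)$, it would be the only arc entering $v$ by (ii), and $w$ would have been visited. So it is $(v,w)$. To reach a further center, the move would need an arc between $w$ and another vertex of color $c$, in line with $(v,w)$. Condition (ii) excludes both orientations of such an arc. Hence the move ends at $w$.

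\paragraph{Other moves}
An unused arm is blue and is followed by a red tile. Therefore any other move from a center covers only centers and line tiles, and ends on a line tile. Suppose that player $c$ makes the first move in $T$ that is not regular, during a play of $T-D$. We show that player $\bar c$ wins.

Call a row or column of $n+1$ consecutive tiles of color $\bar c$ a \emph{lane} if none of them is adjacent to a tile of color $c$. Player $\bar c$ wins by bringing the token to the first tile of a lane while the rest of it is face up. That player can then make $n$ single steps, whereas player $c$ can move only in $-D$, and fewer than $n$ times.

If the token is on an arc, take the coordinates of \eqref{eq:bank} at a nearest end of the arc. Otherwise take them for the unused arm that holds the token. The token is at $(d,0)$ with $1\le d\le L/2$. Reflect the second coordinate if necessary so that the corner containing $(1,1)$ has color $\bar c$. Only centers and line tiles have been turned. Hence all tiles $(x,y)$ with $1\le x\le L-4$ and $1\le y\le3$ have color $\bar c$. Note that $d+n+1\le L-4$.

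If $d\ge2$, or if the arm containing $(0,1)$ was given color $\bar c$, then $(d,2),\dots,(d+n,2)$ is a lane. Player $\bar c$ moves to $(d,2)$ and wins.

Otherwise $d=1$ and the arm containing $(0,1)$ was given color $c$. By \eqref{eq:bank} for that arm, all tiles $(x,y)$ with $1\le|x|\le3$ and $4\le y\le K-4$ have color $\bar c$. Thus $(2,5),\dots,(2,n+5)$ and $(-2,5),\dots,(-2,n+5)$ are lanes. Player $\bar c$ moves to $(1,5)$. The only possible move of player $c$ in $T$ is the single step to $(0,5)$. Player $\bar c$ answers it by moving to $(-2,5)$, and answers a move in $-D$ by moving to $(2,5)$. Either answer wins.

\medskip
The second player now wins $T-D$ by copying each regular move in $T$ to $-D$, copying each move in $-D$ to $T$, and punishing any other move as above.
\end{proof}

\begin{lemma}\label{lem:geo}
Given a formula game $G$, one can construct in polynomial time a position $D$ of \VPG{} with the same value, together with a proper drawing in a grid of polynomial size.
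\end{lemma}

\begin{proof}
One move of $G$ is simulated by a long exchange in which every move must be answered at once. We first build a graph with two kinds of vertices, \emph{rests} and \emph{forcing vertices}. Every arc that leaves a forcing vertex leads to the opposite color, so at a forcing vertex of color $c$ it is player $\bar c$ who chooses. For now, we say that a player who cannot answer at a forcing vertex \emph{loses}. Paths attached at the end of the construction will justify this.

A \emph{link} is a directed path with at least one inner vertex, whose inner vertices are forcing and alternate in color. Any two vertices can be joined by a link of suitable parity. For a link that leaves a rest, we specify the color of its first inner vertex. Apart from parity, the lengths of the links do not matter, and we fix them when we draw the graph.

\paragraph{Bit gadgets}
The bit gadget of a Boolean variable $z$ consists of blue vertices $u_z$ and $u_{\neg z}$, each linked to a red vertex $w_z$. Passing through $u_\lambda$ and $w_z$ makes the literal $\lambda$ true. Later, the token may be sent to $u_\lambda$ along a \emph{test link}. If $\lambda$ is true, then $u_\lambda$ has been visited and the blue player loses. If $\lambda$ is false, then the blue player enters $u_\lambda$, and the red player loses because $w_z$ has been visited.

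\paragraph{Branch gadgets}
A branch gadget for $z$ consists of a red vertex with links to blue vertices $v_z$ and $v_{\neg z}$. Each $v_\lambda$ has an \emph{exit} link and a test link to $u_{\neg\lambda}$. The blue player chooses $\lambda$, and the red player may then test it. If $z$ has been set, the test wins for the red player exactly when $\lambda$ is false. So each player can ensure that either the opponent loses or the token takes the exit of the true literal.

\paragraph{Gadget for one move}
The start vertex is a red rest of level $0$. For $1\le i\le h$, there are a blue rest and a red rest of level $i$. Round $i$ leads from level $i-1$ to level $i$. It has bit gadgets for a variable $f_i$ and for two strings $y_i^B,y_i^R$ of $m$ variables each. The \emph{mover} of the round is $B$ if $f_i$ is true and $R$ otherwise. We put $x_i=y_i^c$, where $c$ is the mover.

Let $\Phi_i^c$ state that if $c$ is the mover of round $i$, then $\varphi_c(x_{i-1},y_i^c)$ holds. This is a CNF formula of size $O(|\varphi_c|)$. For example, for $i\ge2$ we obtain $\Phi_i^B$ by distributing the extra literals over the clauses in
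\[
\bigl(\neg f_i\vee\neg f_{i-1}\vee\varphi_B(y_{i-1}^B,y_i^B)\bigr)\wedge
\bigl(\neg f_i\vee f_{i-1}\vee\varphi_B(y_{i-1}^R,y_i^B)\bigr).
\]
For $i=1$ we substitute the constant $x_0$. Round $i$ consists of the following parts, linked one after another (Figure~\ref{fig:round}).
\begin{enumerate}
\item The bit gadget of $f_i$. Each rest of level $i-1$ has a link to $u_{f_i}$ that begins with a blue vertex, and a link to $u_{\neg f_i}$ that begins with a red vertex. Thus the mover is the player who leaves the rest.
\item For each color $c$ and each variable $z$ of $y_i^c$, a vertex of color $\bar c$ with links to $u_z$ and $u_{\neg z}$, followed by the bit gadget of $z$. Thus player $c$ chooses $y_i^c$.
\item For each color $c$, a \emph{challenge vertex} of color $c$. Besides its onward link, it has a link to a \emph{clause vertex} of color $\bar c$ for each clause of $\Phi_i^c$. For each literal $\lambda$ of the clause, the clause vertex has a test link, which goes to $u_{\neg\lambda}$ if $c=B$ and to $u_\lambda$ if $c=R$. Thus, if player $\bar c$ challenges a clause, player $c$ wins exactly when the clause is true.
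\item A branch gadget for $f_i$. The exit of $v_{f_i}$ leads to the blue rest of level $i$, and the exit of $v_{\neg f_i}$ leads to the red one. Thus the mover also makes the last move of the round.
\end{enumerate}

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[>=stealth,scale=1.02,
 b/.style={circle,draw,fill=tb,inner sep=0pt,minimum size=7mm,font=\scriptsize},
 r/.style={circle,draw,fill=tr,inner sep=0pt,minimum size=5mm,font=\scriptsize},
 q/.style={rectangle,draw,minimum size=5mm}]
\node[q,fill=tr] (p1) at (0,1) {};
\node[q,fill=tb] (p2) at (0,-1) {};
\node[b] (f1) at (1.6,1) {$u_f$};
\node[b] (f2) at (1.6,-1) {$u_{\neg f}$};
\node[r] (wf) at (2.6,0) {$w_f$};
\node[r] (ch) at (3.6,0) {};
\node[b] (z1) at (4.6,1) {$u_z$};
\node[b] (z2) at (4.6,-1) {$u_{\neg z}$};
\node[r] (wz) at (5.6,0) {$w_z$};
\node[b] (cv) at (7,0) {};
\node[r] (cl) at (8,.6) {};
\node[r] (br) at (9.6,0) {};
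\node[b] (v1) at (10.6,1) {$v_{\neg f}$};
\node[b] (v2) at (10.6,-1) {$v_f$};
\node[q,fill=tr] (q1) at (12,1) {};
\node[q,fill=tb] (q2) at (12,-1) {};
\foreach \s/\t in {p1/f1,p1/f2,p2/f1,p2/f2,f1/wf,f2/wf,wf/ch,ch/z1,ch/z2,z1/wz,z2/wz,wz/cv,cv/cl,cv/br,br/v1,br/v2,v1/q1,v2/q2}
  \draw[->] (\s)--(\t);
\draw[->,dashed] (cl)--(8.6,.9)--(8.6,1.7)--(2.3,1.7)--(f1);
\draw[->,dashed] (cl)--(8.6,.3)--(8.6,-1.7)--(4.6,-1.7)--(z2);
\draw[->,dashed] (v1)--(10.6,2.1)--(1.6,2.1)--(f1);
\draw[->,dashed] (v2)--(10.6,-2.1)--(1.6,-2.1)--(f2);
\end{tikzpicture}
\caption{Round $i$, with $f=f_i$. Only one variable $z$ of $y_i^B$ and one clause $\neg f\vee z$ of $\Phi_i^B$ are shown. Squares are rests, arrows are links, and test links are dashed.}
\label{fig:round}
\end{figure}

\paragraph{Crossover gadgets}
Arrange the rounds from west to east as in Figure~\ref{fig:round}, with every $u_z$ on the north side and every $u_{\neg z}$ on the south side. Put the clause vertices in a column just east of their challenge vertex. Route each test link to the side of its target and then west along that side, outside all gadgets. A test link from a clause vertex reaches that side by passing just east of the column. Then two links cross only in the following cases:
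\begin{itemize}
\item they leave different rests of the same level;
\item both are test links;
\item one is the onward link of a challenge vertex, and the other leaves a clause vertex of that challenge.
\end{itemize}
In each case, a play enters at most one of the two links. There are polynomially many crossings, and we may assume that only two links meet at each.

Replace each crossing by the bit gadget of a new variable $z$, followed directly by a branch gadget for $z$. One crossing link enters at $u_z$ and continues from $v_z$. The other enters at $u_{\neg z}$ and continues from $v_{\neg z}$. The gadget is a hexagon of links with one chord, and $u_z,u_{\neg z},v_z,v_{\neg z}$ lie on it in this cyclic order, so the graph becomes planar. The gadget is entered at most once. Hence each player can ensure that either the opponent loses or the token continues along its original link.

A vertex $v$ of degree greater than $3$ is forcing and has only one incoming or only one outgoing link. So two consecutive links around $v$ are both outgoing or both incoming. Attach these two to a new forcing vertex $v'$ of the color of $v$, and link $v$ to $v'$ in the first case and $v'$ to $v$ in the second. In the first case, the same player makes the same choice in two stages. In the second case, a token sent to an unvisited $v$ still gets there, and if $v$ has been visited, the same player as before loses on the way. Repeating this gives a planar graph of maximum degree $3$.

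\paragraph{The drawing and the tails}
Apply Lemma~\ref{lem:draw}, regarding links as edges. After magnifying by $3$, we can make any edge at a vertex of degree $3$ its stem. For example, if the edges leave $(0,0)$ to the west, south, and east, then rerouting the first through $(0,1),(-1,1),(-1,0)$ makes the eastern edge the stem. We choose the incoming link as the stem at a rest, and an outgoing link at a forcing vertex. Magnify again and place the inner vertices of the links, with one at every bend and with the required parities.

Every forcing vertex $v$ now has a free direction perpendicular to all arcs entering it. Attach to $v$ a \emph{tail}, which is a directed path of $h+1$ new vertices of the color of $v$. After magnifying by $2h+4$, we can draw the tails disjointly as staircases of unit segments that start in the free directions. This completes $D$. An arc with ends of the same color either leaves a rest or enters a vertex of a tail, and in both cases it satisfies (ii). So the drawing is proper, and its size is polynomial.

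\paragraph{Equality of the values}
Let player $c$ move first in $D-G$. Player $\bar c$ always answers at once at a forcing vertex, so player $c$ never enters a tail. If player $c$ does not answer at a forcing vertex, player $\bar c$ enters its tail and has $h$ further moves. This wins, since player $c$ has at most $h$ moves left, all in $-G$. Hence a round, once started, is played without interruption, and a loss of player $c$ in a gadget is a loss in $D-G$.

Player $\bar c$ maintains the following situation: rounds $1,\dots,i$ are complete, the token is on a rest of level $i$, the other component is $-(x_i,i)$, and player $c$ is to move. If $i=h$, player $c$ has no move. Otherwise there are two kinds of moves.

Suppose that player $c$ starts round $i+1$. Player $\bar c$ chooses $y_{i+1}^{\bar c}$ arbitrarily. The formula $\Phi_{i+1}^{\bar c}$ holds vacuously, so a challenge by player $c$ loses. If $\Phi_{i+1}^c$ is false, player $\bar c$ challenges a false clause and wins. If it is true, player $\bar c$ lets the round continue, and it ends with a move of player $c$ to the rest of color $c$. As $\varphi_c(x_i,x_{i+1})$ holds, player $\bar c$ can move to $-(x_{i+1},i+1)$.

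Suppose that player $c$ moves to $-(x',i+1)$, so that $\varphi_{\bar c}(x_i,x')$ holds. Player $\bar c$ starts round $i+1$, chooses $y_{i+1}^{\bar c}=x'$, and makes no challenge. Both formulas are true. Unless player $c$ loses on the way, the round ends with a move of player $\bar c$ to the rest of color $\bar c$.

In both cases the situation is restored, so the second player wins $D-G$.
\end{proof}

We apply Theorem~\ref{thm:face} to the formula games described in the preliminaries. Equal values have equal outcomes, and \TT{} is PSPACE-complete~\cite{YKSHO}. This gives the following.

\begin{corollary}\label{cor:face}
Every position of \TT, with any number of tokens, can be converted in polynomial time into a one-token position of the same value that satisfies \textup{(F)}. Under \textup{(F)}, \TT{} is PSPACE-complete and universal.
\end{corollary}

\section{PSPACE-completeness with blue dominoes}

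We now allow black tiles, but let the red player make only single steps.

\begin{theorem}\label{thm:domino}
\TT{} with one token is PSPACE-complete even if no two red tiles are adjacent and every blue tile is adjacent to at most one blue tile.
\end{theorem}

\begin{proof}
Membership in PSPACE is shown in~\cite{YKSHO}. For hardness, take an instance $D$ of Lemma~\ref{lem:gg}. We turn each vertex into a tile and each arc into a corridor, and insert a gadget that makes the corridor one-way.

Draw $D$ by Lemma~\ref{lem:draw} and magnify by $20$. Color a cell $(x,y)$ of the drawing blue if $x+y$ is even and red otherwise. All other cells are black. Every vertex now lies on a blue cell, so we shift each red vertex by one cell along an incident edge. At a vertex of degree $3$, we shift perpendicularly to the stem, and let the stem rejoin its old course at distance two. Each vertex is then a tile of its own color, and each arc is an induced path of alternating colors. Turn the tile of the start vertex and put the token on it.

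In the middle of a long straight part of each arc, replace five consecutive tiles, the first and last of them red, by one of the gadgets in Figure~\ref{fig:oneway}. Rotate it so that the arc runs from $s$ to $t$. The resulting position satisfies the conditions of the theorem.

\begin{figure}[htbp]
\centering
\renewcommand{\arraystretch}{1.6}
\setlength{\tabcolsep}{3pt}
\begin{tabular}{|c|c|c|}
\hline
\Kt    & \Rt{t} & \Kt    \\ \hline
\Kt    & \Bt{}  & \Rt{}  \\ \hline
\Kt    & \Kt    & \Bt{}  \\ \hline
\Bt{z} & \Bt{p} & \Rt{r} \\ \hline
\Kt    & \Rt{s} & \Kt    \\ \hline
\end{tabular}
\hspace{2cm}
\begin{tabular}{|c|c|c|c|c|}
\hline
\Kt     & \Kt     & \Kt    & \Rt{t} & \Kt    \\ \hline
\Bt{z'} & \Bt{p'} & \Rt{r} & \Bt{p} & \Bt{z} \\ \hline
\Kt     & \Rt{f}  & \Kt    & \Rt{b} & \Kt    \\ \hline
\Kt     & \Bt{e}  & \Rt{d} & \Bt{a} & \Kt    \\ \hline
\Kt     & \Kt     & \Kt    & \Rt{s} & \Kt    \\ \hline
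\end{tabular}
\caption{The gadgets for an arc with a blue head (left) and a red head (right). Subscripts are the names of the tiles. Only $s$ and $t$ have face-up neighbors outside the gadget.}
\label{fig:oneway}
\end{figure}

\paragraph{Gadget for an arc with a blue head}
If the token enters at $s$, it moves to $p$, to $r$, and on to $t$, and every move is forced. If it enters at $t$, it is forced to $r$. The blue player then slides over $p$ to $z$ and wins.

\paragraph{Gadget for an arc with a red head}
Suppose that the token enters at $s$. The blue player moves to $a$. If the red player chooses $d$, then $e,f,p',r$ follow, and the blue player wins by sliding over $p$ to $z$. So the red player chooses $b$, and the blue player moves to $p$. If the red player now chooses $r$, the blue player wins by sliding over $p'$ to $z'$. So the red player chooses $t$. Along the route $s,a,b,p,t$, the blue player has no choice.

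Suppose that the token enters at $t$. Then the red player can force the sequence $p,b,a,d,e,f,p',r$. Both $p$ and $p'$ are now black, so the blue player loses.

\medskip
At the tile of a vertex $v$ of color $c$, player $\bar c$ is to move. By the analysis above, this player loses by entering an unused incoming arc of $v$ backward. If the player enters an outgoing arc $(v,w)$, each player can ensure that either the opponent loses or the token travels to the tile just before $w$. There player $\bar c$ moves to $w$ if it is unvisited, and loses otherwise. Hence the winner of $D$ wins the constructed position by following the same strategy.
\end{proof}

In these positions, a move of more than one tile can be made only by the blue player, and it ends the game.

\section{Polynomial-time solvable cases}\label{sec:easy}

We show that the results above cannot be combined, unless $\mathrm{P}=\mathrm{PSPACE}$. We begin with (B) and (R), and allow any number of tokens.

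For a position and a color $c$, let $H_c$ be the following graph. Its vertices are the face-up tiles and the tokens. Adjacent face-up tiles are joined, and each token is joined to the tiles of color $c$ adjacent to it. Let $\nu$ denote the size of a maximum matching.

\begin{theorem}\label{thm:match}
Suppose that no two adjacent face-up tiles have the same color, and that no token is adjacent to both a blue tile and a red tile. Then the value of the position is the integer $\nu(H_B)-\nu(H_R)$.
\end{theorem}

\begin{proof}
Every move is a single step and preserves the hypotheses. Put $g=\nu(H_B)-\nu(H_R)$. Suppose that the blue player moves a token $a$ to a tile $v$. In $H_R$, the token $a$ was isolated, and after the move it has exactly the neighbors that $v$ had. So, up to isolated vertices, $H_R$ is unchanged, while $H_B$ becomes $H_B-a-v$. Hence $g$ decreases by at least $1$, and by exactly $1$ if $av$ lies in a maximum matching of $H_B$.

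If $g>0$, a maximum matching of $H_B$ contains an edge at a token, because otherwise it would also be a matching of $H_R$. So the blue player can decrease $g$ by exactly $1$. The symmetric statements hold for the red player.

By induction on the number of face-up tiles, all blue options are integers at most $g-1$, and all red options are integers at least $g+1$. The blue option $g-1$ exists if $g>0$, and the red option $g+1$ exists if $g<0$. By the simplicity theorem~\cite{Sie}, the value is $g$.
\end{proof}

The hypotheses hold whenever the face-up tiles agree with a checkerboard coloring. They also hold after the first move in any one-token position that satisfies (B) and (R).

\begin{corollary}\label{cor:BR}
\TT{} with one token is in P under \textup{(B)} and \textup{(R)}.
\end{corollary}

It remains to combine (F) with (R). Divide the cells of the board into two \emph{classes} by the parity of the sum of their coordinates. Let $N(S)$ be the set of cells adjacent to a cell of $S$.

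\begin{lemma}\label{lem:hall}
On a board with at least two rows and two columns, let $S$ be a nonempty subset of one class. If $N(S)$ is not the whole other class, then $|N(S)|>|S|$.
\end{lemma}

\begin{proof}
If the number of cells is even, the board has a Hamiltonian cycle. As $S$ is a proper subset of its class, it has more than $|S|$ neighbors on this cycle. So let both sides be odd. Let $X$ be the class of the corner cells and $Y$ the other class, so that $|X|=|Y|+1$. The board has a Hamiltonian path with both ends in $X$, which settles the case $S\subseteq Y$.

Let $S\subseteq X$, and number the rows and columns from $1$. As in Temperley's correspondence between domino tilings and spanning trees, regard the cells with two odd coordinates as the vertices of a plane grid graph $\Gamma$. The cells of $Y$ are its edges, the remaining cells are its bounded faces, and adjacency of cells is incidence.

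The set $Z=Y\setminus N(S)$ is a nonempty proper set of edges of $\Gamma$. Suppose that it has $p$ endpoints and divides the plane into $q$ regions. By Euler's formula, $p+q\ge|Z|+2$. Each region contains a face of $\Gamma$ incident with $Z$, and some region contains two. To see the latter, take a vertex incident with edges both in and not in $Z$, and a maximal run of consecutive edges not in $Z$ around it. The faces just before and just after this run are distinct, are incident with $Z$, and lie in the same region.

Discarding the outer face, we get $|N(Z)|\ge p+(q+1)-1\ge|Z|+2$. Since $S$ is disjoint from $N(Z)$, we have $|S|\le|X|-|Z|-2=|N(S)|-1$.
\end{proof}

\begin{theorem}\label{thm:FR}
\TT{} with one token is in P under \textup{(F)} and \textup{(R)}.
\end{theorem}

\begin{proof}
On a single row or column, the first move fixes the direction of play, and only linearly many positions are reachable. So assume that there are at least two rows and two columns. Let $X_0,X_1$ be the classes, and let $S_j$ be the set of red tiles in $X_j$.

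First suppose that $|S_j|<|X_{1-j}|$ for $j=0,1$. We claim that the blue player wins, unless that player starts and has no move. If the blue player starts, let the first move be any single step. Then, whoever started, the red player is to move and each class has at most one black tile. Every nonempty $S\subseteq S_j$ satisfies $|N(S)|>|S|$, either by Lemma~\ref{lem:hall} or because $N(S)=X_{1-j}$. By (R), $N(S)$ has no red tile, so it has at least $|S|$ blue tiles. By Hall's theorem, applied to each class, all red tiles can be matched to distinct adjacent blue tiles. Every red move is a single step, and the blue player wins by always stepping to the matched tile.

Otherwise we may assume that $|S_0|\ge|X_1|$. If $X_0$ has no blue tile, then (B) holds and Corollary~\ref{cor:BR} applies. So let $z\in X_0$ be blue. Then both sides of the board are odd, $X_0$ is the class of the corner cells, and every tile of $X_0$ except $z$ is red. The token is in $X_1$, and by (R) all other tiles of $X_1$ are blue. If the blue player starts, that player wins by stopping on $z$ if it is adjacent to the token, and has no move otherwise.

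We show that the red player wins when moving first. The row and column of $z$ divide the rest of the board into four rays and four rectangles, possibly empty. Cover each ray by dominoes, starting next to $z$. If the rays have even lengths, the rectangles have even sides and can also be covered. Otherwise all rays and all sides of the rectangles are odd. In that case, pair the last cell of each ray with the adjacent corner cell of the next rectangle clockwise, and cover each rectangle minus that cell. In both cases we obtain a domino tiling of all cells but $z$.

The red player always steps to the other cell of the domino that holds the token. This is possible as long as the blue player makes only single steps. A longer move would have $z$ as its second tile, so it would start at distance two from $z$ on a ray. But the red player reaches such a cell only from the cell between it and $z$, which is then black. Hence the red player wins.
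\end{proof}

We can now complete Table~\ref{tab}.

\begin{corollary}\label{cor:all}
\TT{} with one token is PSPACE-complete under at most one of \textup{(F)}, \textup{(B)}, and \textup{(R)}, and is in P under at least two of them. It is universal if and only if neither \textup{(B)} nor \textup{(R)} is imposed.
\end{corollary}

\begin{proof}
By Corollaries~\ref{cor:face} and~\ref{cor:BR}, Theorems~\ref{thm:domino} and~\ref{thm:FR}, and the symmetry of the colors, it remains to show that (R) prevents universality. In a one-token position $T$ that satisfies (R), the red player cannot move twice in a row. The blue player therefore wins $T+1$ moving second, by playing only in the summand $1$. Thus $T\ge-1$, and the value $-2$ does not occur.
\end{proof}

Two finer questions remain open. Theorem~\ref{thm:domino} uses an unbounded number of dominoes, and we do not know whether a constant number suffices. Theorem~\ref{thm:face} uses long rows of one color, and we do not know the complexity under (F) when no three consecutive tiles in a row or column have the same color.

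\end{document}
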